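# Learning-Augmented Dictionaries That Keep Up with Knuth's Optimal Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a fully dynamic dictionary whose expected search cost is within an additive $\varepsilon$ of Knuth's optimal binary search tree for the current frequency predictions. The structure, `KnuthSL`, is a deterministic skip list that holds spare replicas of its keys. Every search takes $O(\log n)$ time, however wrong the predictions are. Insertions, deletions and arbitrary changes of a prediction take $\mathrm{poly}(\log n,1/\varepsilon)$ worst-case time.

We then prove that the replicas are necessary. For binary search trees that change $U\ge\mathrm{polylog}\,n$ pointers per update, the best possible additive loss is, up to an additive constant,
$$\Theta\left(\min\left\{\frac{\log n}{\log U},\ \log\log n\right\}\right).$$
The lower bound allows randomization, amortization and unlimited computation. In particular, a tree needs $n^{\Omega(1)}$ rotations per update to stay within any constant of the optimum.

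## 1 Introduction

A dictionary stores ordered keys under searches, insertions and deletions. When the search frequencies are known, the best comparison-based strategy is the optimal binary search tree (BST), which Knuth [16] computes in $O(n^2)$ time. Dynamic structures aim at a weaker benchmark, the entropy $H$ of the frequencies. Biased search trees [4] and biased skip lists [3] have search cost $O(H+1)$ under arbitrary weight changes. The trees of Golin et al. [12] have cost $H+O(1)$ when weights change by one unit at a time. The optimum, however, depends on the order of the keys and can lie below $H$ by an unbounded amount [1].

Learning-augmented dictionaries [19, 7, 10] take the frequencies from a predictor. Zeynali, Kamali and Hajiesmaili [23] introduced `RobustSL`, a skip list that is within a constant factor of optimal under correct predictions and has logarithmic cost under all predictions. They observe that a static dictionary could use Knuth's tree itself. They set that solution aside because the tree is slow to build and cannot be updated when predictions change. They also ask whether a BST can match their skip list. Up to constant factors it can, by placing a floor under the predicted weights [13].

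We study both issues without the constant factors. Can a dynamic dictionary search as well as Knuth's tree? If so, can that dictionary be a BST? The answers are yes and no, respectively.

**Contributions.**

- In §3 we present `KnuthSL`. For each fixed $\gamma>0$, its cost is at most $1+\gamma$ times the optimum, and every operation takes $O(\log n)$ worst-case time (Theorems 3.3 and 3.4). With update time $\tilde O(\varepsilon^{-3}\log^4 n)$, it is within $\varepsilon$ comparisons per search of the optimum (Corollary 3.5). We know of no earlier structure that has either guarantee with sublinear time per arbitrary weight change.

- In §4 we prove that every BST with $U$ amortized pointer changes per update loses $\Omega(\min\{\log n/\log U,\log\log n\})-O(1)$ comparisons per search (Theorem 4.1). Keeping several nodes per key therefore reduces the update cost from polynomial to polylogarithmic.

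- We match the lower bound with BSTs of logarithmic height (Theorem 4.2). For $r$ between a large constant and a small multiple of $\log\log n$, staying within $r$ comparisons of the optimum takes $n^{\Theta(1/r)}$ pointer changes per update.

## 2 Preliminaries

Logarithms are binary, and $t^+=\max(t,0)$. The dictionary holds at most $n$ keys between sentinels $\pm\infty$. An *item* is a key or a *gap* between neighbouring keys or sentinels. Gaps represent unsuccessful searches.

Each item $x$ has an integer predicted weight $w(x)$, positive for keys and nonnegative for gaps. Its predicted frequency is $w(x)/W$, where $W$ is the total weight. We assume $W\le W_{\max}=n^{O(1)}$. This precision suffices, since replacing real frequencies $\hat f_x$ by $1+\lfloor n^3\hat f_x\rfloor$ changes the expected search cost of every BST by $O(1/n)$. Put $L=\lceil\log W_{\max}\rceil+4$.

An *update* inserts a key, deletes a key, or changes the weight of one item. Items created by an update may have arbitrary weights. Arithmetic on weights takes constant time.

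### 2.1 Dictionaries and Optimality

Let $d(x)$ be the number of three-way comparisons in a search for $x$. The root of a BST thus has $d=1$. The *cost* of a structure is $\sum_xw(x)d(x)$, and $\mathrm{OPT}$ is the least cost of a BST for the current weights.

**Definition 2.1.** A dictionary has *consistency* $c$ if its cost is always at most $c\cdot\mathrm{OPT}$. Its *excess* is $(\mathrm{cost}-\mathrm{OPT})/W$. It is *optimally robust* if every search makes $O(\log n)$ comparisons.

The excess is the expected number of avoidable comparisons per search under correct predictions. Unlike [23], we measure consistency against OPT rather than entropy.

### 2.2 Optimal Trees

For keys or sentinels $a<b$, the *interval* $I=(a,b)$ consists of the items strictly between them. Its weight is $w(I)$. Its optimal cost is $0$ if it is a single gap, and otherwise
$$\mathrm{OPT}(a,b)=w(a,b)+\min_{a<r<b}\big(\mathrm{OPT}(a,r)+\mathrm{OPT}(r,b)\big).$$

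As in Mehlhorn's bisection rule [21], we measure an interval between the midpoints of its end gaps:
$$\varphi(I)=w(I)-\tfrac12w(\text{first gap of }I)-\tfrac12w(\text{last gap of }I).$$
The function $\varphi$ is monotone under inclusion. If $I$ contains a key, then $\max(1,w(I)/2)\le\varphi(I)\le w(I)$. So if every comparison in a tree for $I$ shrinks $\varphi$ by a constant factor, then
$$d(x)=O\left(1+\log\frac{w(I)}{\max(1,w(x))}\right).\tag{1}$$
Optimal trees have this property, by a rotation argument of the kind used in [14].

**Lemma 2.2 (Appendix A.1).** *In an optimal tree for an interval $I$ that contains a key:*

*(a) the subtree reached by two left steps, or by two right steps, weighs at most $w(I)/2$ if it exists;*

*(b) each child interval $J$ of the root has $\varphi(J)\le\frac56\varphi(I)$.*

### 2.3 Approximating the Optimal Tree

For fixed weights, Larmore [17] obtains excess $o(1)$ in $O(n^{1.6})$ time. Levcopoulos, Lingas and Sack [18] obtain ratio $1+\gamma$ in linear time when only gaps have weight. Online learning gives ratio $1+\gamma$ against the best fixed tree on long access sequences [5, 15], but it rebuilds whole trees and does not follow arbitrary weight changes. For Huffman codes, which have no order constraint, the exact optimal cost can be maintained in $\tilde O(n^{3/4})$ amortized time for polynomial weights [22].

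An ordinary skip list can be simulated by a BST [8]. Our separation comes from using replicas differently: they hold alternative subtrees that the current searches do not need.

## 3 Near-Optimal and Robust Dictionaries

### 3.1 `KnuthSL`, a Skip List of Optimal Subtrees

**High-level intuitions and ideas.** One update can alter a quadratic number of entries in Knuth's table. We show that moving a root across a $1/K$ fraction of its subtree's weight costs only an $O(\log K/K)$ fraction of that weight. It is therefore enough to choose roots from a sample of the keys whose spacing is proportional to the weight of the interval.

The levels of a biased skip list provide such samples at every scale. We keep table entries only for intervals that span at most $K$ steps of some level, and an update touches few of these. Restricting a dynamic program to sampled breakpoints is a familiar idea from static approximation; compare [17] and Arora's portals [2].

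**Algorithmic details of `KnuthSL`.**

*Levels.* We keep sorted doubly linked lists $P_0\supseteq P_1\supseteq\dots\supseteq P_L$. Each contains the sentinels, and $P_0$ contains all keys. A *block* of level $\ell$ is the interval between consecutive members of $P_\ell$, and we store its weight. Two invariants hold.

- **Density.** Each block of level $\ell$ is a single gap or weighs less than $2^\ell$.
- **Sparsity.** If $a<x<b$ are consecutive in $P_\ell$, then $w(a,b)\ge2^\ell$.

In particular, $P_L$ contains only the sentinels. Applying sparsity to every second member gives
$$w(a,b)\ge t\,2^{\ell-1}\quad\text{if $a,b\in P_\ell$ have $t$ members of $P_\ell$ strictly between them.}\tag{2}$$

*Replicas.* Given $\gamma\in(0,1/2]$, choose an integer $K\ge128$ with $K=O(\gamma^{-1}\log\gamma^{-1})$ and $\alpha:=8(\log K)/K\le\gamma/2$.

There is an entry $E_\ell(a,b)$ for each pair $a<b$ in $P_\ell$ with fewer than $K$ members of $P_\ell$ between them. It stores $w(a,b)$, $\varphi(a,b)$, a pointer to a BST for $(a,b)$, and that tree's cost $C(a,b)$. The first applicable rule defines it.

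1. If $\ell>0$ and $E_{\ell-1}(a,b)$ exists, copy that entry.
2. If $(a,b)$ is a single gap, use a leaf of cost $0$.
3. Otherwise, call $r\in P_\ell\cap(a,b)$ *admissible* if $\varphi(a,r)$ and $\varphi(r,b)$ are both at most $0.9\,\varphi(a,b)$. Choose an admissible $r$ that minimizes $C(a,r)+C(r,b)$. Create a replica of $r$ whose children are the trees of $E_\ell(a,r)$ and $E_\ell(r,b)$. Set $C(a,b)=w(a,b)+C(a,r)+C(r,b)$.

*Search.* A search is an ordinary BST search from the node of $E_L(-\infty,+\infty)$.

### 3.2 Theoretical Analysis of `KnuthSL`

The first lemma bounds the price of taking the root from a given level.

**Lemma 3.1 (Appendix A.2).** *Let $a,b\in P_\ell$, let $s=2^\ell$, and suppose $I=(a,b)$ contains a member of $P_\ell$. Then some $r\in P_\ell\cap I$ satisfies*
$$w(I)+\mathrm{OPT}(a,r)+\mathrm{OPT}(r,b)\le\mathrm{OPT}(I)+s\left(2\log\frac{w(I)}s+4\right)$$
*and $\max\{\varphi(a,r),\varphi(r,b)\}\le\frac56\varphi(I)+s$.*

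The second shows that even a large change of weight disturbs each level only locally.

**Lemma 3.2 (Appendix A.3).** *After an update at a known position, the invariants can be restored in $O(L)$ time so that the following holds. There are intervals $Z_0\subseteq\dots\subseteq Z_L$, with $Z_0$ containing all changed items. The ends of $Z_\ell$ belong to both the old and the new $P_\ell$. These two lists agree outside $Z_\ell$, and each has $O(1)$ members inside it.*

**Theorem 3.3 (Appendix A.4).** *An admissible root always exists, and `KnuthSL` has consistency $1+\gamma$. A search for $x$ takes $O(1+\min\{\log(W/w(x)),\log n\})$ worst-case time, so the structure is optimally robust.*

**Theorem 3.4 (Appendix A.5).** *An update of `KnuthSL` takes $O(K^3\log n)$ worst-case time. The structure has $O(Kn)$ replicas and occupies $O(Kn\log n)$ words.*

A balanced tree shows that $\mathrm{OPT}\le W\lceil\log(n+1)\rceil$. Taking $\gamma=\varepsilon/\lceil\log(n+1)\rceil$ gives the additive guarantee.

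**Corollary 3.5.** *For every $\varepsilon\in(0,1/2]$ there is a deterministic, optimally robust dictionary with excess at most $\varepsilon$ and worst-case update time $O\big(\varepsilon^{-3}\log^4n\,\log^3(\varepsilon^{-1}\log n)\big)$.*

### 3.3 Discussion and Extensions

**Inaccurate predictions.** By the per-item bound in Theorem 3.3, the expected search time is $O(1+\min\{\mathrm{Ent},\log n\})$. Here $\mathrm{Ent}$ is the cross entropy between the true and predicted frequencies.

**Secondary queries.** Let each replica and leaf point to its place in $P_0$. Predecessor and successor queries then cost one search. A range query costs one search plus its output size.

## 4 The Price of Being a Tree

### 4.1 Model and Trade-off

A *dynamic BST* has one node per key and receives updates online. After each update it may rearrange itself arbitrarily, using randomness and unlimited computation. It pays for the child pointers that differ between the old and new trees. A rotation changes at most three.

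**Theorem 4.1 (Appendix A.10).** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge4$ and $U\ge2$. There is a random sequence of insertions and deletions, chosen independently of the algorithm, that starts from the empty set, gives all gaps weight zero, and keeps $W\le n$. If a dynamic BST makes at most $U$ expected amortized pointer changes per update on this sequence, then at some time its expected excess is at least*
$$c\min\left\{\frac{\log n}{\log U},\ \log\log n\right\}-C.$$

**Theorem 4.2 (Appendix A.11).** *There are deterministic, optimally robust dynamic BSTs with the following worst-case guarantees:*

*(a) for any integer $\tau\ge1$, excess $O(\lceil L/\tau\rceil)$ with $O(2^\tau L)$ pointer changes per update;*

*(b) excess $\log\log n+O(1)$ with $O(\log^3n)$ pointer changes per update.*

Suppose $U$ is at least a large constant times $\log^3 n$. Using the better of (b) and (a) with $\tau=\lfloor\frac12\log U\rfloor$ matches Theorem 4.1. This is the trade-off stated in the abstract.

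The nodes reachable from the root of `KnuthSL` always form a BST. By Theorem 4.1, that tree must sometimes change in $n^{\Omega(1)}$ places during one update when the excess is bounded. `KnuthSL` can afford this because the new subtrees are already built.

### 4.2 The Hard Instance

**High-level intuitions and ideas.** A BST gives a gap $x$ the share $2^{-d(x)}$, and the shares sum to one. We insert patterns of keys, called combs, that can sit high in the tree only if the shares around them are distorted by a relative amount of about $\theta$.

A freshly built tree spreads this distortion smoothly and pays $O(\theta^2)$. A subtree that is not rebuilt can only have its shares multiplied by a power of two. A dynamic tree must therefore double or halve about a $\theta$ fraction of the shares, which costs $\Omega(\theta)$. We repeat this at $k$ scales. Coarser scales are refreshed more often, as in the chronogram method [9].

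**Parameters.** We fix small absolute constants in the order $\zeta$, then $\eta=\zeta/10^4$, then a power of two $\theta\le1/32$. Let $k$ be the largest even integer with
$$k\le\tfrac14\min\{\log n/\log U,\ \log\log n\}.$$
We may assume that $k$ exceeds any constant depending on $\zeta$ and $\theta$, since otherwise Theorem 4.1 is trivial. Put
$$\delta=2^{-k},\qquad h=\theta^2/\delta^2,$$
and let $R$ be the least power of two with $R\ge U2^{kh+3}$.

**Layers and combs.** For $0\le j<k$, *layer* $j$ divides $[0,1)$ into $R^j$ equal half-open *segments*. Each segment consists of $R$ equal *cells*, which for $j<k-1$ are the segments of the next layer.

Each segment carries an independent random *comb*. To define it, rescale the segment to $[0,1)$.

- Choose $y$ uniformly among the $R/4$ multiples of $1/R$ in $[1/8,3/8)$. The root interval, of depth $0$, is $[y,y+1/2)$.
- Cut each interval $I$ of depth $i<h$ at relative position $\frac12+\xi_I\delta$, where $\xi_I=\pm1$ is an independent fair sign. The two parts $I_0,I_1$ have depth $i+1$.

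The intervals of depth below $h$ are the comb's *nodes*, and their cut points are its *keys*. All possible cut points are cell boundaries in the interior of the segment, because $R\ge2^{kh+3}$. So keys of different layers are distinct.

A key of depth $i$ in layer $j$ has *rank* $\rho=j\log R+i$ and weight $R^k2^{-\rho}$. There are $2^\rho$ keys of this rank. All $kh$ ranks thus have equal weight, and $W=khR^k$. Since $U^k\le n^{1/4}$ and $h\le\sqrt{\log n}$, we have $W\le n$.

The *surplus* of a key in a tree is $e(x)=d(x)-\rho(x)$. Averages over keys are always weighted. The excess of a tree is its average surplus minus that of an optimal tree.

**The sequence.** Insert all combs, and then run $N=2R^k$ rounds. In each round and each layer, take the next segment in cyclic order, delete its comb, and insert a fresh one. There are at most $3k2^hN$ updates in total. Let $T_t$ be the algorithm's tree after round $t$.

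### 4.3 Theoretical Analysis of the Instance

A tree built from scratch pays quadratically in $\theta$.

**Lemma 4.3 (Appendix A.6).** *For every choice of combs, some BST has average surplus at most $C_1\theta^2k+\log(1/\theta)+2$, where $C_1$ is an absolute constant.*

For a tree $T$, let $\mu_T$ be the probability measure with an atom of mass $2^{-d(g)}$ at the left end of each gap $g$. The atom of the first gap is at $0$. For each key $x$,
$$\mu_T[0,x)\text{ is an integer multiple of }2^{-d(x)}.\tag{3}$$
Indeed, the gaps to the left of $x$ form whole subtrees, each reached in at most $d(x)$ steps.

Let $T$ be a tree at the end of a round, and let $S$ be a segment of layer $j\le k-2$. For its cells $q$, define
$$f_q=\frac{R\,\mu_T(q)}{\mu_T(S)},\qquad\kappa_S(T)=\frac1R\sum_{q\subset S}\log\frac1{f_q}.$$
Every cell contains a key, so $f_q>0$. The *distortion* $\kappa_S(T)$ is a relative entropy and is therefore nonnegative. The keys of finer layers pay for it.

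**Lemma 4.4 (Appendix A.7).** *If $X(T)$ is the average of $e^+$ in $T$, then*
$$\sum_{j<k/2}\ \operatorname*{avg}_{S\text{ in layer }j}\kappa_S(T)\le1+8X(T).$$

Now consider two such trees $T,T'$ with measures $\mu,\mu'$. A cell is *clean* if the restriction of $\mu'$ to it is a power of two times that of $\mu$, and *dirty* otherwise. Let $\chi_S$ be the fraction of dirty cells in $S$. Write $\|\psi\|_S$ for the sum of the absolute values of the atoms of $\psi$ in $S$. The next bound is linear in the distortion, whereas Pinsker's inequality would give only a square root.

**Lemma 4.5 (Appendix A.8).** *There is an absolute constant $C_0$ with the following property. If $\lambda:=\kappa_S(T)+\kappa_S(T')+\chi_S<1/C_0$, then some integer $z$ satisfies*
$$2^z\mu(S)\ge\mu'(S)/2\qquad\text{and}\qquad\|2^z\mu-\mu'\|_S\le C_0\lambda\,\mu'(S).$$

As a result, a dynamic tree pays linearly in $\theta$.

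**Lemma 4.6 (Appendix A.9).** *Under the hypothesis of Theorem 4.1, $\mathbb E[X(T_t)]\ge\eta\theta k$ for $t$ uniform in $\{1,\dots,N\}$.*

## 5 Conclusion

A dictionary can follow Knuth's optimal tree to within $\varepsilon$ comparisons in polylogarithmic update time while remaining robust. A BST with the same update budget loses $\Theta(\log\log n)$ comparisons. These results are asymptotic: the constants are large, and we report no experiments. It remains open whether excess $\varepsilon$ is possible with $O_\varepsilon(\log n)$ update time, and how few replicas suffice for constant excess.

## Appendix A: Proofs of the Theoretical Results

### A.1 Proof of Lemma 2.2

Let $I=(a,b)$ have optimal root $r$. By symmetry, consider $J=(a,r)$. Put $v=w(r)+w(r,b)$, and let $g$ be the weight of the last gap of $J$.

Suppose $J$ has a root $p$. Rotating $p$ above $r$ changes the cost by $v-w(a,p)-w(p)$, so $w(a,p)+w(p)\le v$. Since also $w(a,p)+v\le w(I)$, part (a) follows.

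If $(p,r)$ is a single gap, it weighs $g$. Otherwise, a double rotation of its root raises every item of $(p,r)$ by at least one level. It lowers only $r$ and the items of $(r,b)$, each by one level. Hence $w(p,r)\le v$.

In all cases, including when $J$ is a single gap, $w(J)\le2v+g$, and so $w(I)\le3v+g$. The last gap of $I$ weighs at most $v$. Therefore
$$\varphi(I)-\varphi(J)\ge\frac{v+g}2\ge\frac{w(I)}6\ge\frac{\varphi(I)}6.\qquad\square$$

### A.2 Proof of Lemma 3.1

Sparsity gives $w(I)\ge s$. Let $r^*$ be an optimal root of $I$. If $r^*\in P_\ell$, take $r=r^*$ and apply Lemma 2.2(b).

Otherwise $r^*$ lies in a block $B$ of level $\ell$, and $w(B)<s$ by density. At least one end of $B$ lies inside $I$. By symmetry, assume it is the left end, and call it $r$.

Take an optimal tree for $(r^*,b)$. Follow left pointers for $t=2\lceil\log(w(I)/s)\rceil$ steps, stopping early at a leaf. The subtree $Y$ reached weighs at most $s$. If it is a leaf, this is because it is the gap after $r^*$, which lies in $B$. Otherwise it follows from Lemma 2.2(a).

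Replace $Y$ by a node $r^*$ whose right subtree is $Y$ and whose left subtree is optimal for $(r,r^*)$. The result is a tree for $(r,b)$. The added items lie in $B$, and $Y$ drops by one level. Thus
$$\mathrm{OPT}(r,b)\le\mathrm{OPT}(r^*,b)+\mathrm{OPT}(r,r^*)+(t+1)s+s.$$

A tree restricts to any subinterval by skipping comparisons whose outcomes are known there. This lengthens no search, so
$$\mathrm{OPT}(a,r)+\mathrm{OPT}(r,r^*)\le\mathrm{OPT}(a,r^*).$$
Adding the two inequalities and using $t+2\le2\log(w(I)/s)+4$ proves the first claim.

Finally, $\varphi(a,r)\le\varphi(a,r^*)$ and $\varphi(r,b)\le\varphi(r^*,b)+w(B)$. Lemma 2.2(b) gives the second claim. $\square$

### A.3 Proof of Lemma 3.2

Let $Z_0$ be the interval between the two neighbours of the updated key, or the updated gap itself. It contains at most one key. Update $P_0$ directly. Both invariants hold at level $0$ because keys weigh at least one.

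Suppose level $\ell-1$ is repaired and $Z_{\ell-1}=(u',v')$. Let $u\le u'$ and $v\ge v'$ be the nearest members of the old $P_\ell$. Repair level $\ell$ in two steps.

1. Inside $(u,v)$, replace the members of $P_\ell$ by those of the new $P_{\ell-1}$. This restores density and nesting.
2. Visit each key of the resulting list in $[u,v]$ once. Remove it if the interval between its current neighbours weighs less than $2^\ell$.

Removals preserve density. They only enlarge the interval between the neighbours of a surviving key. Keys outside $[u,v]$ satisfied sparsity already, so sparsity now holds everywhere.

Let $Z_\ell$ be $(u,v)$, extended to the next old member on any side whose end was removed. Passing from $u'$ to $u$ adds either nothing or part of an old block that contains the key $u'$. It therefore adds weight less than $2^\ell$. A further extension on that side also adds less than $2^\ell$, by the removal rule. The right side is symmetric. By induction,
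$$w(Z_\ell\setminus Z_0)<8\cdot2^\ell.$$

Weights outside $Z_0$ are unchanged. Applying (2) on each side of $Z_0$ shows that $Z_\ell$ contains $O(1)$ old or new members of $P_{\ell-1}$, and hence of $P_\ell$. So finding $u$ and $v$, repairing the list and recomputing the block weights take $O(1)$ time per level. $\square$

### A.4 Proof of Theorem 3.3

We prove that each entry is well defined and satisfies $(1-\alpha)C(I)\le\mathrm{OPT}(I)$. We use induction on the level, and within a level on the number of members inside $I$. Only rule 3 needs an argument. We claim that some admissible $r$ satisfies
$$w(I)+\mathrm{OPT}(a,r)+\mathrm{OPT}(r,b)\le\mathrm{OPT}(I)+\alpha w(I).\tag{4}$$

At level $0$, an optimal root works by Lemma 2.2(b).

At level $\ell>0$, rule 1 did not apply, so $I$ contains at least $K$ members of $P_{\ell-1}$. With $s=2^\ell$, inequality (2) gives $w(I)/s\ge K/4$. By density, $I$ contains a member of $P_\ell$. Take $r$ from Lemma 3.1. It is admissible because $s\le8\varphi(I)/K\le\varphi(I)/16$ and $\frac56+\frac1{16}<0.9$. The function $(2\log t+4)/t$ decreases for $t\ge1$ and equals $\alpha$ at $t=K/4$. This proves (4).

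Rule 3 picks a root at least as good as $r$. By induction and (4),
$$(1-\alpha)C(I)\le(1-\alpha)w(I)+\mathrm{OPT}(a,r)+\mathrm{OPT}(r,b)\le\mathrm{OPT}(I).$$
Since $1/(1-\alpha)\le1+\gamma$, consistency follows. Admissibility and (1) give the search time. $\square$

### A.5 Proof of Theorem 3.4

Locate the update by a search and apply Lemma 3.2. The entry $E_\ell(a,b)$ depends only on the weights in $(a,b)$ and on the lists $P_0,\dots,P_\ell$ within $[a,b]$. If $(a,b)$ is disjoint from $Z_\ell$, the entry and its whole tree remain valid.

Only $O(K^2)$ old or new entries of level $\ell$ meet $Z_\ell$. We discard the old ones, together with the nodes they created. We compute the new ones in the induction order of A.4. Entries with left end $a$ are kept in an array indexed by list distance, so each takes $O(K)$ time. The total time is $O(K^3L)$, and the arrays occupy $O(KnL)$ words.

Each pair $(a,b)$ creates at most one replica, at the lowest level where it has an entry. Charge it to an endpoint whose highest level is lowest. At that level, the other endpoint is at most $K$ steps away. So each endpoint is charged at most $2K$ times. $\square$

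### A.6 Proof of Lemma 4.3

We use binary expansions, as Gilbert and Moore do [11]. Suppose $G$ maps the keys into $(0,1)$ in strictly increasing order, and each $G(x)$ is a multiple of $2^{-g(x)}$. In the complete BST on the multiples of $2^{-\max g}$ in $(0,1)$, the number $G(x)$ is found within $g(x)$ comparisons. Standard deletion of the unused nodes increases no depth. So some BST has $d(x)\le g(x)$ for all $x$.

We build an increasing piecewise linear map $G:[0,1]\to[0,1]$ layer by layer, starting from the identity. Before layer $j$ is processed, $G$ is linear on each of its segments. The values at their ends never change afterwards.

Consider a segment $S$ on which $G$ increases by $A_S$. Let $u$ be the power of two in $(\theta A_S/2,\theta A_S]$. Modify $G$ on $S$ as follows.

1. Round its values at the two ends of the comb's root interval down to multiples of $u$.
2. Give the $2^h$ intervals of depth $h$ equal increments.
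3. Interpolate linearly on these intervals and on the two parts of $S$ outside the comb.

All breakpoints are cell boundaries, so $G$ is linear on each cell. A key of depth $i$ receives a multiple of $u2^{-i-1}$. Its surplus is therefore at most
$$\log(R^{-j}/A_S)+\log(1/\theta)+2.\tag{5}$$

Let $B_j$ be the average of $\log(R^{-j}/A_S)$ over layer $j$, so $B_0=0$. Then $B_{j+1}-B_j$ is the average over $S$ of the relative entropy of normalized length on $S$ with respect to the normalized increments of $G$. We bound it by the chain rule and by $\mathrm{KL}(p\|p')\le\frac1{\ln2}\sum(p_i-p_i')^2/p_i'$.

The root interval and the two outer parts each have relative length at least $1/8$. Their relative increments differ from these lengths by at most $\theta\le1/32$. So $G$ remains strictly increasing, and this three-way split contributes $O(\theta^2)$. Each of the $h$ depths of the comb compares $(\frac12\pm\delta,\frac12\mp\delta)$ with $(\frac12,\frac12)$ and contributes $O(\delta^2)$.

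Since $h\delta^2=\theta^2$, we get $B_j\le C_1\theta^2j$. Averaging (5) completes the proof. $\square$

### A.7 Proof of Lemma 4.4

Write $\mu=\mu_T$, and let $D_j$ be the average of $\log(R^{-j}/\mu(S))$ over layer $j$. Then $D_0=0$ and $D_{j+1}-D_j=\operatorname{avg}_S\kappa_S(T)\ge0$. The sum in the lemma is therefore $D_{k/2}$.

Fix a segment $S$ of layer $j$ and a depth $i\ge1$. Group the comb's $2^i$ keys of that depth into $2^{i-1}$ consecutive pairs $x<y$. By (3),
$$\max\{d(x),d(y)\}\ge\log\frac1{\mu[x,y)}.$$
The intervals $[x,y)$ are disjoint subsets of $S$. By convexity, the right side averages at least $\log(2^{i-1}/\mu(S))$.

Subtract the rank $j\log R+i$ and average over $S$. This shows that $e^+(x)+e^+(y)$ averages at least $D_j-1$ over the pairs. Depths $i\ge1$ carry at least half the weight of the layer. Hence $D_j\le1+4X_j$, where $X_j$ is the average of $e^+$ in layer $j$. Finally,
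$$D_{k/2}\le\frac2k\sum_{j=k/2}^{k-1}D_j\le1+8X(T).\qquad\square$$

### A.8 Proof of Lemma 4.5

Let $f_q$ and $f'_q$ be the normalized cell masses of $T$ and $T'$, and let $A=[2^{-1/5},2^{1/5}]$. Since the $f_q$ average to one,
$$\kappa_S(T)\ln2=\frac1R\sum_q(f_q-1-\ln f_q).$$
Every summand is nonnegative, and it is $\Omega(1+f_q)$ when $f_q\notin A$. The same holds for $T'$.

Call $q$ *bad* if it is dirty, or $f_q\notin A$, or $f_q'\notin A$. The fraction of bad cells is $O(\lambda)$. Values inside $A$ are below two. Thus, for an absolute constant $C_0$,
$$\frac1R\sum_{q\text{ bad}}(1+2f_q+f'_q)\le C_0\lambda<1.$$
In particular, some cell is good.

On a good cell, $\mu'=2^{z_q}\mu$ for an integer $z_q$, and
$$2^{z_q}=\frac{f'_q}{f_q}\cdot\frac{\mu'(S)}{\mu(S)}.$$
So $z_q$ is within $2/5$ of $\log(\mu'(S)/\mu(S))$. All good cells therefore have the same exponent $z$, and $2^z\mu(S)$ is within a factor of two of $\mu'(S)$.

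The measure $2^z\mu-\mu'$ vanishes on good cells. On a bad cell its norm is at most $(2f_q+f'_q)\mu'(S)/R$. Summing over bad cells proves the lemma. $\square$

### A.9 Proof of Lemma 4.6

We use Burkholder's weak-type inequality for the square function [6, Theorem 3.1]. For every real martingale $M_0,\dots,M_h$ and every $s>0$,
$$\Pr\Big[\sum_{i<h}(M_{i+1}-M_i)^2>s^2\Big]\le\frac3s\max_i\mathbb E|M_i|.\tag{6}$$

Suppose the lemma is false. Choose $t$ uniformly in $(N/2,N]$, a layer $j<k/2$ uniformly, and a segment $S$ of that layer uniformly. Put $T=T_t$ and $T'=T_{t-R^j}$, with measures $\mu$ and $\mu'$. Let $m=\mu'(S)$.

The comb of $S$ at time $t$ was drawn after round $t-R^j$. Given $t,j,S$, it is therefore independent of $T'$. Give each of its nodes of depth $i$ the *mass* $2^{-i}/h$. This is also the fraction of the comb's weight carried by the node's key.

**Step 1: the two trees are usually close on $S$.** For each $j$, both $t$ and $t-R^j$ are uniform on half of the rounds. By Lemma 4.4, each of $\mathbb E\kappa_S(T)$ and $\mathbb E\kappa_S(T')$ is at most
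$$\frac4k(1+8\eta\theta k)\le36\eta\theta.$$

Next consider one update with $p$ pointer changes, and regard gaps as leaves. Remove from the old tree the $p+O(1)$ edges that are absent from the new tree. Within each remaining component, all depths change by the same integer. The leaves below a removed edge are consecutive. So, apart from the $O(1)$ gaps created or destroyed, the gaps form $O(p+1)$ runs, on each of which the measure is multiplied by one power of two. The update thus dirties $O(p+1)$ cells of any layer.

A cell that is clean for every update between $T'$ and $T$ is clean between these trees. Each update lies in this window for at most $R^j$ values of $t$. There are at most $3k2^hN$ updates, and layer $j$ has $R^{j+1}$ cells. For large $k$, this gives
$$\mathbb E\chi_S=O(k2^hU/R)\le\eta\theta.$$

The average of $e^+$ over the comb of $S$ in $T$ has expectation at most $4\eta\theta k$. Also, $R^j\mu(S)$ has mean one. By Markov's inequality and $\zeta=10^4\eta$, each of the following events has probability at least $0.99$:

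- **(E1)** $\kappa_S(T)+\kappa_S(T')+\chi_S\le\zeta\theta$.
- **(E2)** The average of $e^+$ over the comb of $S$ in $T$ is at most $\zeta k$.
- **(E3)** $\mu(S)\le100R^{-j}$.

**Step 2: the old tree does not fit the new comb.** For a node $I$ of depth $i$ and a signed measure $\psi$, define
$$\Delta_I(\psi)=\frac{2^i}{m}\big(\psi(I_0)-\psi(I_1)\big).$$
Let $u$ be the largest power of two with $u\le m/200$, and define the lattice
$$\Lambda=(u/m)\,2^{-k/2}\,\mathbb Z.$$
It depends only on $T'$ and $S$. Its spacing exceeds $2^{-k/2}/400\ge10\delta$. Call $I$ a *misfit* if $\Delta_I(\mu')$ is at distance at least $\delta/4$ from $\Lambda$.

Condition on $t,j,S$ and a tree $T'$ with $\kappa_S(T')\le\zeta\theta$. Specify a node $I$ of depth $i$ by its sequence of left and right turns. We show that it is a misfit with probability at least $0.4$. Lengths below are relative to $S$.

The number $\sigma=2^{i+1}|I|$ is a product of $i$ independent factors $1\pm2\delta$. It has mean one and variance $(1+4\delta^2)^i-1\le5\theta^2$. By Chebyshev's inequality, $\sigma\in[\frac12,\frac32]$ with probability at least $0.9$.

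Let $J$ be the interval between the two possible cut points of $I$. It is a union of cells and has length $2\delta|I|$. Let $\bar f$ be the mean of $f'_q$ over these cells. Given the signs of the proper ancestors of $I$, the shift $y$ makes each cell of $J$ uniform over $R/4$ cells of $S$. By Pinsker's inequality,
$$\mathbb E|\bar f-1|\le\frac4R\sum_{q\subset S}|f'_q-1|\le4\sqrt{2\zeta\theta}.$$
For small $\zeta$, it follows that $\bar f\in[\frac12,\frac32]$ with probability at least $0.9$.

Neither of these two events involves $\xi_I$. When both hold, the two possible values of $\Delta_I(\mu')$ differ by
$$2^{i+1}\mu'(J)/m=2\delta\sigma\bar f\in[\delta/2,\ 9\delta/2].$$
They cannot both be at distance less than $\delta/4$ from a lattice of spacing at least $10\delta$. So $I$ is a misfit with probability at least $0.8\cdot\frac12=0.4$.

Without the conditioning, the expected mass of misfits is at least $0.4\cdot0.99>0.39$. This mass is therefore at least $0.2$ with probability at least $0.19$. Fix an outcome in which this happens and (E1)–(E3) hold.

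**Step 3: the new tree fits most of the comb.** By (E1) and Lemma 4.5, there is an integer $z$ such that $2^z\mu(S)\ge m/2$ and the measure $\psi=2^z\mu-\mu'$ satisfies
$$\|\psi\|_S\le C_0\zeta\theta m.\tag{7}$$
By (E3), $2^zR^{-j}\ge m/200\ge u$. Being a power of two, $2^zR^{-j}$ is then an integer multiple of $u$.

Call a key of the comb *deep* if its surplus in $T$ exceeds $k/2$. Call a node *aligned* if its cut point and both its ends are keys of the comb that are not deep. For an aligned node $I$ of depth $i$, these three keys have $d\le j\log R+i+k/2$. By (3), $\mu(I_0)-\mu(I_1)$ is a multiple of $R^{-j}2^{-i-k/2}$. Hence $\Delta_I(2^z\mu)\in\Lambda$.

By (E2), nodes with a deep cut point have total mass at most $2\zeta$. A key is an end of two nodes at each greater depth, and their total mass is at most twice that of its own node. Nodes that share an end with the root interval have total mass at most $4/h$. So the nodes that are not aligned have mass at most $6\zeta+4/h\le0.1$.

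Aligned misfits thus have mass at least $0.1$, and each satisfies $|\Delta_I(\psi)|\ge\delta/4$.

**Step 4: contradiction.** Walk down the fixed comb by fair coin flips, visiting intervals $I^{(0)},\dots,I^{(h)}$. Then
$$M_i=2^i\psi(I^{(i)})/m$$
is a martingale with increments $\pm\Delta_{I^{(i)}}(\psi)$. By (7), $\mathbb E|M_i|\le C_0\zeta\theta$.

The expected fraction of aligned misfits among the $h$ nodes of the walk is at least $0.1$. With probability at least $1/20$, that fraction is at least $1/20$. In that case,
$$\sum_{i<h}(M_{i+1}-M_i)^2\ge\frac h{20}\cdot\frac{\delta^2}{16}>\Big(\frac\theta{20}\Big)^2.$$
Now (6) gives $1/20\le60C_0\zeta$. This is false for a small enough absolute constant $\zeta$, chosen independently of $\theta$. $\square$

### A.10 Proof of Theorem 4.1

For each integer $s\ge1$, a BST has fewer than $2^{\rho-s}$ keys with $d\le\rho-s$. Among the $2^\rho$ keys of rank $\rho$, the average of $(-e)^+$ is therefore at most $\sum_{s\ge1}2^{-s}=1$. So a tree $T$ has average surplus at least $X(T)-1$.

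By Lemmas 4.3 and 4.6, the expected excess after a uniformly random round is at least
$$\eta\theta k-C_1\theta^2k-\log(1/\theta)-3.$$
Neither $\eta$ nor $C_1$ depends on $\theta$. Choosing $\theta\le\eta/(2C_1)$ makes this at least $\eta\theta k/2-O(1)$. The definition of $k$ gives the theorem. $\square$

### A.11 Proof of Theorem 4.2

**Part (a).** Maintain the lists of §3.1, with only the sentinels at levels above $L$. Consider each $\ell=0,\tau,2\tau,\dots$ below $L$ and each block $B$ of level $\ell+\tau$. Build an optimal BST on the keys $P_\ell\cap B$, treating the level-$\ell$ blocks in $B$ as weighted gaps. Call it the *top tree* of $B$. Replacing its leaves recursively by the trees of those blocks gives one BST on all keys.

*Excess.* We claim that
$$\mathrm{cost}(\text{top tree of }B)+\sum_{\text{level-}\ell\text{ blocks }B'\subseteq B}\mathrm{OPT}(B')\le\mathrm{OPT}(B)+O(w(B)).\tag{8}$$
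It suffices to prove this for the competing top tree obtained by applying Lemma 3.1 recursively. Let $s=2^\ell$. Put a node in class $i\ge0$ if its interval has weight in $[2^is,2^{i+1}s)$. Such a node contributes error at most $(2i+6)s$.

By (2), there are at most $2w(B)/s$ nodes in total, which accounts for the classes $i<5$. At a node of class $i\ge5$ we have $s\le\varphi/16$, so $\varphi$ shrinks by a factor of $0.9$. A path therefore contains $O(1)$ nodes of each such class, and class $i$ has $O(w(B)/(2^is))$ nodes. Summing the errors proves (8).

Summing (8) over all blocks of the $\lceil L/\tau\rceil$ chosen levels gives the stated excess.

*Robustness.* Lemma 2.2(b) lets us apply (1) to each top tree. The resulting bounds telescope along a search path, so the height is $O(\log n)$.

*Updates.* By Lemma 3.2, only the $O(1)$ blocks inside $Z_{\ell+\tau}$ need new top trees. By density and (2), each has $O(2^\tau)$ nodes. All other blocks of that level keep their whole subtrees. Hence $O(2^\tau L)$ pointers change.

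**Part (b).** We extend the pseudo-leaf method of [12], which rests on neighbour trees [20], to arbitrary weight changes.

Let $c_0(x)$ be the weight of key $x$ plus the weights of its two adjacent gaps. For $i<L$, divide the sorted list $Q_i=\{x:c_i(x)\ge1\}$ into consecutive groups with sizes in $[L,2L)$. Use a single group if $|Q_i|<L$. Obtain $c_{i+1}$ by halving $c_i$. Within each group, round the odd values alternately up and down, starting with up.

The *priority* of $x$ is the largest $i\le L$ with $c_i(x)\ge1$. It is at least $\lfloor\log c_0(x)\rfloor$. Two keys of equal priority $i<L$ were both rounded down from one. Some key between them was rounded up at that level, and it has higher priority.

Let $m_i=\sum_xc_i(x)$, so $m_0\le2W$. There are at most $1+(m_i-1)/L$ groups, and each gains at most $1/2$ by rounding. Thus
$$m_{i+1}-1\le\tfrac12(1+1/L)(m_i-1).$$
For $t=\lceil\log W\rceil+3\le L$, this gives $m_t-1<1$. So at most one key has priority $t$ or more.

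Every range of keys therefore has a unique key of highest priority. Choose it as the root, recursively. Priorities strictly decrease along each path, so $d(x)\le\log(W/c_0(x))+6$ for every key. In particular, the height is $O(\log n)$.

*Excess.* A gap costs as much as its deeper neighbouring key. The total cost is therefore at most $W(H+6)$, where $H$ is the entropy of the predicted frequencies.

By (1), an optimal tree has height $O(\log n)$. Its keys contribute at most $1/2$ per level to $\sum_x2^{-d(x)}$, and its gaps contribute one in total. Gibbs' inequality gives
$$\mathrm{OPT}/W\ge H-\log\sum_x2^{-d(x)}\ge H-\log\log n-O(1).$$
So the excess is at most $\log\log n+O(1)$.

*Updates.* An update changes $c_0$ on at most three consecutive keys. Suppose the changes to $c_i$ lie in a given range of keys. Regroup the groups that meet this range, together with one further group on each side where one exists. The changes to $c_{i+1}$ then lie in a range containing only $O(L)$ additional members of $Q_i$. Over all levels, $O(L^2)$ keys change priority.

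The right pointer of $y$ is determined by the priorities from $y$ up to the next key of higher priority. If this stretch contains a given position, then $y$ is an ancestor of a gap at or next to that position. There are $O(L)$ such keys $y$, and left pointers are symmetric. Hence $O(L^3)$ pointers change. $\square$
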